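# The best almost sure rate of the linear reward-inaction automaton with adaptive steps in a non-discrete space of actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the absolutely expedient automaton of Rivero (2003) can learn when its step sizes may depend on the whole past. We assume that the initial measure is non-atomic and gives mass of order $x^d$ to the actions whose penalty probability is within $x$ of the infimum. The best almost sure rate for the excess average penalty is then, up to constants,

$$v(n)=\frac1{\log n}\left(\frac{\log(\log^* n)}{\log\log n\cdot\log\log\log n\cdots}\right)^{1/d}.$$

Every step-size rule, even one that knows the environment, is infinitely often above a multiple of $v(n)$. A rule with memory, which knows only the constants in the assumption, is eventually below a multiple of $v(n)$.

## 1. Introduction

A learning system must improve its behaviour without losing the ability to try something new. In a stochastic automaton this balance is set by the step size (Narendra and Thathachar (1989)).

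For finitely many actions, the basic example of absolute expediency is the linear reward-inaction scheme (Lakshmivarahan and Thathachar (1973)). With two actions, suitable decreasing steps make it reach the better action with probability one (Lamberton, Pagès and Tarrès (2004)), at a polynomial rate (Lamberton and Pagès (2008)).

Rivero (2003) considered actions in $\mathbb R^m$ and reward-inaction schemes in which neither the step nor the measure removed depends on the selected action. He showed that the linear scheme is the only absolutely expedient one among them. He also stated that its steps can be chosen so as to reach a given neighbourhood of the optimum with any probability $p<1$. We ask how far this statement can be improved.

Some urn models come close to this question. The results of Sariev, Fortini and Petrone (2023) give concentration near the optimum with probability one for the steps that correspond to a Pólya urn. In the related model of Björnberg, Mailler, Mörters and Ueltschi (2024), under a tail assumption with exponent $d$, the fitness of the leading colour is at distance $(\log n)^{-1/(d+1)+o(1)}$ from the best value. General bandit algorithms obtain polynomial rates under the same kind of assumption (Wang, Audibert and Munos (2008)). We know of no earlier lower bound in this setting that covers all step sizes.

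We assume that the initial measure is non-atomic and gives mass of order $x^d$ to the $x$-optimal actions. Theorem 1 shows that no choice of steps improves on the rate $v(n)$ at all large times. In particular, the automata of Rivero's characterization cannot converge at a polynomial rate, even in a quadratic environment. Theorem 2 gives a step that depends only on the current measure and comes within a power of $\log\log n$ of this bound. Theorem 3 attains the bound with a rule that has memory. We do not require the continuity condition that Rivero places on the step, and we do not treat steps that depend on the action being reinforced.

Informally, the rate arises as follows. Small steps carry the automaton along the replicator dynamics (Börgers and Sarin (1997)), where the excess penalty at time $s$ is of order $1/s$. Meanwhile the non-atomic mass, which is the only source of new actions, shrinks exponentially in $s$. Waiting for new actions therefore takes exponential time, and this gives $1/\log n$.

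A rule can do slightly better by gambling. It takes a large step at each scale $s$, and starts to wait only when that step has landed on an unusually good action. The correction in $v(n)$ measures how much luck can be relied on before the known actions run out. Its numerator is analogous to the logarithmic threshold in random covering problems (Shepp (1972)).

## 2. Reinforcement scheme and step-size rules

Let $\mathcal A\subseteq\mathbb R^m$ be a Borel set of actions and let $\alpha\mapsto c_\alpha\in[0,1]$ be measurable. Denote by $\mathcal H_n$ the information available before the action $\alpha(n)$ is selected, including any auxiliary randomization. Given $\mathcal H_n$, the action $\alpha(n)$ has law $P_n$. Given both, the response is a penalty, $\beta(n)=1$, with probability $c_{\alpha(n)}$, and otherwise a reward, $\beta(n)=0$. The scheme is

$$P_{n+1}=P_n+(1-\beta(n))\,\varepsilon_n\,\big(\delta(\alpha(n))-P_n\big),\tag{1}$$

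where $\delta(\alpha)$ is the unit mass at $\alpha$. A *step-size rule* is any sequence of $\mathcal H_n$-measurable variables $\varepsilon_n\in[0,1)$. Rivero's automata are the case $\varepsilon_n=\varepsilon(P_n)$.

We write $\mu(f)=\int f\,d\mu$, and $|\mu|$ for the mass of a positive measure. Put

$$c^*=\inf_\alpha c_\alpha,\qquad D=c-c^*,\qquad r=1-c,\qquad r^*=1-c^*.$$

The average penalty is $M(n)=P_n(c)$, and its excess is $G(n)=M(n)-c^*$. From (1),

$$E(G(n+1)\mid\mathcal H_n)=G(n)-\varepsilon_n\operatorname{Var}_{P_n}(c).\tag{2}$$

Thus $G$ is a non-negative supermartingale, and every rule with positive steps is absolutely expedient.

The following conditions are assumed throughout:

(i) $P_0$ has no atoms.

(ii) For some $d>0$ and $K\ge1$, we have $K^{-1}x^d\le P_0(D\le x)\le Kx^d$ for $0<x\le1$.

For example, they hold with $d=m/2$ if $P_0$ is uniform on a closed ball and $c$ is a $C^2$ function with a unique minimizer, which is interior and non-degenerate. Since $D\le r^*$, condition (ii) gives $r^*\ge K^{-1/d}$. The letter $C$ denotes positive constants depending only on $d$ and $K$.

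We call $\eta_n=\varepsilon_n/(1-\varepsilon_n)$ the *odds* of the step. The scheme can be written as an urn, $P_n=U_n/Z_n$, where

$$U_0=P_0,\qquad Z_n=|U_n|,\qquad U_{n+1}=U_n+(1-\beta(n))\,\eta_nZ_n\,\delta(\alpha(n)).\tag{3}$$

The non-atomic part of $P_n$ is $P_0/Z_n$.

To define the rate, let $\Lambda(x)=1$ on $[0,1]$ and $\Lambda(x)=x\Lambda(\log x)$ for $x>1$. So $\Lambda(x)=x\cdot\log x\cdot\log\log x\cdots$, keeping the factors greater than one. Let $\sigma(x)=\int_0^x dy/\Lambda(y)$. A change of variable gives the first of the relations

$$\sigma(e^x)=\sigma(x)+1,\qquad \lim_{x\to\infty}\big(\sigma(x^p)-\sigma(x)\big)=0\quad(p>0),\tag{4}$$

and the second follows by applying the first twice. In particular, $\sigma(x)$ is within one of $\log^*x$, the number of logarithms needed to bring $x$ into $(0,1]$. For large arguments define

$$\rho(s)=\frac{\log\sigma(s)}{\Lambda(\log s)},\qquad u(s)=\frac{\rho(s)^{1/d}}{s},\qquad v(n)=\frac1{\log n}\left(\frac{\log(\log^*n)}{\Lambda(\log\log n)}\right)^{1/d}.$$

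Then $v(n)\sim u(\log n)$. By induction $\Lambda(x)\le x^2$ for $x\ge1$, and logarithmic differentiation gives $\Lambda(2x)\le8\Lambda(x)$. For large $s$ the function $u$ is decreasing, and

$$u(s)=s^{-1+o(1)},\qquad u(s)\le Cu(24s),\qquad \rho(s)\log s\to0.\tag{5}$$

We call $\alpha(n)$ *fresh* if it is not an atom of $P_n$. Part (b) of the next lemma is the analogue of the trapping mechanism found for two actions by Lamberton, Pagès and Tarrès (2004).

**Lemma 1** *For every step-size rule, almost surely, for all large $n$: (a) every atom of $P_n$ has $D\ge n^{-2/d}$; (b) if $\alpha(n)$ is fresh, then $Z_n\le n^2$.*

PROOF: Given $\mathcal H_n$, the action is fresh and lies in $A$ with probability $P_0(A)/Z_n$. So it is fresh with $D\le n^{-2/d}$ with probability at most $Kn^{-2}$, and fresh while $Z_n>n^2$ with probability at most $n^{-2}$. Apply the Borel–Cantelli lemma. For (a), note that every atom was fresh at an earlier time, and that the finitely many exceptional ones have $D>0$ almost surely. ■

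## 3. Lower bound for the speed of convergence

The first tool limits the share that a set can gain among actions of nearly equal quality. Ratios of powers of urn masses are a known device; see Sariev, Fortini and Petrone (2023).

**Lemma 2** *Let $A\subseteq S\subseteq\{D\le x\}$, with $P_0(S)>0$ and $x\le r^*/2$, and put $\theta=2x/r^*$. For every step-size rule,*

$$N_n=\frac{U_n(A)}{U_n(S)}\left(\frac{P_0(S)}{U_n(S)}\right)^{\theta}$$

*is a supermartingale, which moves only when an action of $S$ is rewarded.*

PROOF: Condition on $\mathcal H_n$ and on a reward in $S$. Put $Y=U_n(A)/U_n(S)$ and $h=\eta_nZ_n/(U_n(S)+\eta_nZ_n)$. The action lies in $A$ with probability at most $Yr^*/(r^*-x)\le(1+\theta)Y$. The ratio $Y$ becomes $(1-h)Y+h1_A(\alpha(n))$, and $U_n(S)$ is divided by $1-h$. The conditional mean of $N_{n+1}$ is therefore at most $N_n(1+\theta h)(1-h)^\theta\le N_n$. ■

**Theorem 1** *Under (i) and (ii) there is $a=a(d,K)>0$ such that, for every step-size rule,*

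$$\limsup_{n\to\infty}\frac{M(n)-c^*}{v(n)}\ge a\qquad\text{almost surely.}$$

PROOF: Fix $b\in(0,1)$, to be chosen below. For large integers $j$ put $\rho_j=\rho(e^j)$ and $y_j=b\,u(e^j)$. Then $(y_je^j)^d=b^d\rho_j$, and $\rho_j=o(1/j)$ by (5). Call $j$ *lucky* if, at some time $n$,

$$\log Z_n\le2e^j\quad\text{and}\quad P_n(D\le y_j)\ge1/2.$$

We show that the lucky integers have long gaps, and that fast convergence forbids such gaps.

ONE SCALE: Take $x=e^{-j}$ in Lemma 2 and suppose $P_0(S)\ge e^{-jd}/(2K)$. If $j$ is large and $\log Z_n\le2e^j$, then $\log(U_n(S)/P_0(S))\le3e^j$. Hence, with $\kappa=\frac14\exp(-6K^{1/d})$,

$$\log Z_n\le2e^j\ \text{ and }\ P_n(A)\ge1/4\quad\Longrightarrow\quad N_n\ge\kappa.\tag{6}$$

With $S=\{D\le e^{-j}\}$, the maximal inequality gives, for $0<y\le e^{-j}$,

$$\Pr\big(\exists n:\ \log Z_n\le2e^j,\ P_n(D\le y)\ge1/4\big)\le C(ye^j)^d.\tag{7}$$

SEPARATION OF SCALES: Put $I_i=\{j:2^i\le j<2^{i+1}\}$ and $t_i=\exp(-2^i)$. If $j\in I_i$ is lucky, then at the time concerned one of the sets

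$$A_j=\{t_{i+1}<D\le y_j\},\qquad A_j'=\{D\le\min(y_j,t_{i+1})\}$$

has mass at least $1/4$. By (7), the probability that this happens for $A_j'$ is at most

$$C\min\big(\rho_j,\,e^{-d(2^{i+1}-j)}\big)\le C\,2^{-i/2}e^{-d(2^{i+1}-j)/2}.$$

These bounds are summable over $i$ and $j\in I_i$. Almost surely, this case occurs for finitely many $j$ only.

Now consider those $j\in I_i$ with $y_j>t_{i+1}$; for the others $A_j$ is empty. The set $S_j=\{t_{i+1}<D\le e^{-j}\}$ satisfies

$$P_0(S_j)\ge K^{-1}e^{-jd}-Ky_j^d\ge e^{-jd}/(2K).$$

Let $N^j$ be the supermartingale of Lemma 2 for $A_j\subseteq S_j$ and $x=e^{-j}$. Let $V^i$ be $\min(1,\kappa^{-1}\sum_jN^j)$, summed over these $j$ and stopped on reaching $1$. It is a supermartingale with initial value

$$p_i\le Cb^d\sum_{j\in I_i}\rho_j\longrightarrow0.$$

By (6), almost surely for all large $i$, the block $I_i$ contains a lucky integer only if $V^i$ reaches $1$.

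The process $V^i$ moves only when $t_{i+1}<D(\alpha(n))\le t_i$, so at most one of these processes moves at each step. Let $f$ be a function of finitely many coordinates in $[0,1]$, affine and non-decreasing in each. Then

$$f(V_{n+1})-f(V_n)=\sum_i\partial_if(V_n)\,(V^i_{n+1}-V^i_n),$$

and therefore $f(V_n)$ is a supermartingale.

LONG GAPS: Put $J_k=\{i:10k\le\sigma(2^i)<10k+10\}$. Since $\rho_j=\log(1+\sigma(j))/\Lambda(j)$, comparison with the integral defining $\sigma$ gives

$$\sum_{i\in J_k}\sum_{j\in I_i}\rho_j\le12\log(10k+12).$$

Choose $b=b(d,K)$ so that $\sum_{i\in J_k}p_i\le\frac12\log k$ for large $k$. Then $\prod_{i\in J_k}(1-p_i)\ge1/k$ for large $k$. For large $k_0$, take

$$f(\xi)=\prod_{k=k_0}^{k_1}\Big(1-\prod_{i\in J_k}(1-\xi_i)\Big).$$

If each of these groups contains an $i$ for which $V^i$ reaches $1$, then $f(V_n)=1$ eventually. The probability of this is at most $f(V_0)\le\prod_{k=k_0}^{k_1}(1-1/k)$, which tends to zero as $k_1\to\infty$. Thus, almost surely, for infinitely many $k$ there is no lucky $j$ with $10k+1\le\sigma(j)\le10k+9$.

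CONCLUSION: By (5) we can choose $a\in(0,1)$ so that $2av(l)\le y_j$ whenever $l$ is large and $j=\lceil\log\log l\rceil$. Consider a path on which Lemma 1 holds and $G(n)\le av(n)$ for all large $n$.

For large $n$ put $n'=\lceil\exp(n^{3/d})\rceil$. If no fresh action were selected during $[n,n')$, then $P_{n'}$ would be a mixture of $P_0$ and atoms of $P_n$. This would give

$$G(n')\ge\min(G(0),n^{-2/d})>1/\log n'\ge av(n').$$

So $\alpha(l)$ is fresh for some $l\in[n,n')$. For $j=\lceil\log\log l\rceil$, Lemma 1 gives $\log Z_l\le2e^j$, and Markov's inequality gives $P_l(D\le y_j)\ge1/2$. Hence $j$ is lucky, and $\sigma(n)-2\le\sigma(j)\le\sigma(n)$ by (4).

For every large $k$ we may take $n$ with $10k+4\le\sigma(n)\le10k+5$. This excludes the long gaps, so such paths have probability zero. ■

The following consequences concern the expected penalty and prescribed schedules of steps. We do not claim that they are sharp.

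**Corollary** *Assume (i) and (ii).*

*(a) For every rule and every $\gamma>1+1/d$, $\ \limsup_n E(G(n))\log n\,(\log\log n)^\gamma=\infty$.*

*(b) If $\varepsilon_n$ is a fixed function of the number of past rewards, then $\limsup_nG(n)\log n>0$ almost surely.*

PROOF: (a) Suppose not, and take $1/d<\gamma'<\gamma-1$. By (2) and the maximal inequality, $G$ exceeds $e^{-j}j^{-\gamma'}$ after time $\lceil\exp(e^j)\rceil$ with probability $O(j^{\gamma'-\gamma})$, which is summable. Thus, almost surely, $G(n)=O\big((\log n)^{-1}(\log\log n)^{-\gamma'}\big)=o(v(n))$. This contradicts Theorem 1.

(b) The value $z_k$ of $Z$ after $k$ rewards is not random. Suppose that $\Omega=\{G(n)\log n\to0\}$ has positive probability. Almost surely on $\Omega$, rewards have limiting frequency $r^*$. There are also infinitely many fresh actions, since otherwise $G$ stays away from zero. By Lemma 1, $z_k\le k^3$ for all $k$ in an infinite non-random set.

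For these $k$ put $j=\lceil\log(2\log k)\rceil$, and fix $\zeta\in(0,1)$. On $\Omega$, the measure after the $k$-th reward eventually gives mass at least $1/4$ to $\{D\le\zeta e^{-j}\}$. By (7) and Fatou's lemma, $\Pr(\Omega)\le C\zeta^d$. Letting $\zeta\to0$ gives a contradiction. ■

## 4. Optimality and attainment of the bound

We begin with a step of the form $\varepsilon(P_n)$, which needs no knowledge of the environment.

**Theorem 2** *Let $W(P)$ be the mass of the non-atomic part of $P$, and take $\varepsilon(P)=W(P)^2/(1+W(P)^2)$. Under (i) and (ii), $M(n)-c^*=O(\log\log n/\log n)$ almost surely.*

PROOF: Each reward adds the weight $1/Z_n$ to the urn and increases $Z_n^2$ by at least $2$. Rewards occur infinitely often, because $P_n(r)>0$ and $P_n$ is constant between rewards. Hence $Z_n\to\infty$.

For $x\le r^*/3$ put $A=\{D\le x\}$, $B=\{D>3x\}$ and $N_n=U_n(B)U_n(A)^{x-1}$. Let $\tau$ be the first time that $Z_n\ge1/(xP_0(A))$. For $n\le\tau$ we have $N_n\le Z_\tau/P_0(A)\le Cx^{-2d-1}$. For $n\ge\tau$, the number $h=1/(Z_nU_n(A))$ is at most $x$, so $(1+h)^{x-1}\le1-(1-x)^2h$. Therefore

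$$E(N_{n+1}-N_n\mid\mathcal H_n)\le Z_n^{-2}N_n\big[(r^*-3x)-(1-x)^2(r^*-x)\big]\le0.$$

By the maximal inequality and the Borel–Cantelli lemma, almost surely $\sup_nN_n\le x^{-2d-2}$ for all small $x$ of the form $2^{-k}$. For such $x$ and all $n$,

$$G(n)\le3x+P_n(B)\le3x+x^{-2d-2}Z_n^{-x}.$$

It follows that $G(n)\to0$. Rewards then have limiting frequency $r^*$, so $Z_n\ge n^{1/3}$ eventually. Finally, take $x$ of order $\log\log n/\log n$, with a large constant. ■

To attain $v(n)$ we need a version of the replicator approximation whose error is only polynomial in the elapsed time. For a signed measure $\nu$, let $\|\nu\|$ be the supremum of $|\nu(\phi(D))|$ over the functions $\phi$ on $[0,1]$ with $\sup|\phi|+\operatorname{Lip}\phi\le1$. This seminorm is at most the total variation norm, and

$$\|e^{-tD}\nu\|\le(1+t)\|\nu\|,\qquad \|\nu\|\le|\nu(\mathcal A)|+\int_0^1|\nu(D\le x)|\,dx.$$

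**Lemma 3** *Starting from any probability measure $P$, make $N$ steps with odds $\eta\le1$. Put $t=N\eta$ and suppose $t\eta\le1$. The resulting probability measure is proportional to a random measure $\mu$ with $E\|\mu-e^{-tD}P\|\le8\sqrt{t\eta}$.*

PROOF: Start (3) at $U_0=P$. Put $\lambda=1+\eta r^*$, $q=(1+\eta r)/\lambda$ and $\mu=\lambda^{-N}U_N$. For $|f|\le1$, the process $\lambda^{-k}U_k(fq^{N-k})$, $0\le k\le N$, is a martingale. Its increments have conditional variance at most $\eta^2\lambda^{-2k}Z_k^2$. Since $E(Z_{k+1}^2\mid\mathcal H_k)\le\lambda^2(1+\eta^2)Z_k^2$, we get $\operatorname{Var}\mu(f)\le e\,t\eta$.

Moreover $|q-e^{-\eta D}|\le2\eta^2$, so $|q^N-e^{-tD}|\le2t\eta$. Hence $E|\mu(f)-P(fe^{-tD})|\le4\sqrt{t\eta}$. Apply this to $f=1$ and to the indicators of $\{D\le x\}$. ■

The next theorem shows that Theorem 1 can be improved only in its constant.

**Theorem 3** *For every $d$ and $K$ there are a constant $a'$ and a rule with positive steps, depending only on $d$, $K$ and the past actions and responses, such that whenever (i) and (ii) hold,*

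$$\limsup_{n\to\infty}\frac{M(n)-c^*}{v(n)}\le a'\qquad\text{almost surely.}$$

PROOF: We choose large constants $R\ge16$, $b\ge1$ and $L_0\in\mathbb N$, in this order, depending only on $d$ and $K$. The constants $C$ below do not depend on $b$ or $L_0$.

THE RULE: Time is divided into stages. Each stage has an integer parameter $L$, the first being $L_0$. Put

$$T=\lceil e^L\rceil,\qquad s_-=\big\lceil\sigma^{-1}(\sigma(L)+0.6)\big\rceil,\qquad s_+=\sigma^{-1}(\sigma(L)+0.9).$$

By (4), as $L\to\infty$,

$$L=s_-^{o(1)},\qquad \log s_+=L^{o(1)},\qquad s_+^{\log s_+}=T^{o(1)}.\tag{8}$$

A *flow* of integer length $t$ consists of $tT^{22}$ steps with odds $T^{-22}$. An *inspection* consists of $T^{14}$ steps with odds $T^{-22}$. An action selected at least $T$ times in an inspection receives an estimate $\hat c$, the mean of its first $T$ responses there. A stage runs as follows.

1. Make $T^4$ steps with odds $T^{-12}$ (the *seeding*), and then an inspection. Let $\hat c^*$ be the least estimate, or $0$ if there is none.
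2. Make a flow of length $s_-$, and set $s=s_-$.
3. Make a *trial* at scale $s$. Take one step with odds $1$, and call its action $X$. If $X$ is penalized, set $y=1$ and go to 4. Otherwise make an inspection and put $\hat D=\hat c(X)-\hat c^*$, or $\hat D=1$ if $X$ has no estimate.
   - If $\hat D>b\,u(s)$, set $y=\min(1,s\hat D)$.
   - If $\hat D\le b\,u(s)$, take one step with odds $s^2$. If this step selects $X$ and is rewarded, the trial is *won* and the stage ends. Otherwise set $y=1/s$.
4. Put $s'=\lceil Rs/y^2\rceil$. If $s'>s_+$, the stage ends. Otherwise make a flow of length $s'-s$, replace $s$ by $s'$, and return to 3.

The last value of $s$ is the parameter of the next stage. Note that $1/s\le y\le1$. The steps with odds $1$ or $s^2$ are called *large*.

REDUCTION TO ONE STAGE: A stage has at most $\log s_+$ trials and at most $T^{23}$ steps. The parameters at least double, so the stage ends before time $e^{24L}$. If it starts with $\log Z\le2L$, then by (8) it ends with

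$$\log Z\le2L+s+1+\log s_+\cdot\log(2+2s_+^2)\le2s.$$

By induction, every stage starts with $Z\le T^2$.

Call a stage *regular* if all atoms present at its start have $D\ge s_-^{-1/2}$. Let $L'$ be the preceding parameter. By Lemma 1, in all late stages these atoms have $D\ge e^{-48L'/d}$. Now $\sigma(e^{96L'/d})=\sigma(L')+1+o(1)$, whereas $\sigma(s_-)\ge\sigma(L')+1.2$. So, almost surely, all late stages are regular.

We shall prove that a regular stage satisfies, with conditional probability at least $1-2\sigma(L)^{-2}$ given its past,

$$G_{\rm end}\le2b\,u(s),\qquad G(n)\le G_{\rm start}+u(L)\ \text{ throughout the stage},\tag{9}$$

where $s$ is its last scale. This suffices. Indeed, $\sigma(L)$ grows by at least $0.6$ per stage, so by the Borel–Cantelli lemma (9) holds in all late stages. At a time $n$ in such a stage, $G(n)\le(2b+1)u(L)$ and $\log n\le24L$. By (5), $u(L)\le Cv(n)$.

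From now on we fix a regular stage and condition on its past.

APPROXIMATION: Define an ideal measure $\nu$, equal at the start of the stage to the urn $U$. A flow of length $t$ multiplies $\nu$ by $e^{-tD}$. A rewarded large step with odds $\eta$ and action $\alpha$ adds $\eta|\nu|\delta(\alpha)$. The seeding and the inspections leave $\nu$ unchanged. At scale $s$, the non-atomic part of $\nu$ is $e^{-sD}P_0$. By (ii), its mass $z(s)$ lies between $C^{-1}s^{-d}$ and $Cs^{-d}$. By (8), $T^{-o(1)}\le|\nu|\le T^{2+o(1)}$ throughout.

We shall call three kinds of event *accidents*. The first is a flow whose error in Lemma 3 exceeds $T^{-8}$. For each flow this has conditional probability at most $8\sqrt{s_+}\,T^{-3}\le T^{-2}$.

Keep a multiple $\mu$ of the true measure $P_n$, initially equal to $\nu$. At large steps update it by the same formula as $\nu$. In a flow use the measure of Lemma 3, multiplied by the previous mass $|\mu|$. In the seeding and the inspections keep its mass fixed; each of these moves $P_n$ by at most $2T^{-8}$ in total variation norm.

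Without accidents, each of these operations takes $\Delta=\|\mu-\nu\|$ to at most $(1+s_+^2)\Delta+2T^{-8}(|\nu|+\Delta)$. There are $O(\log s_+)$ operations, so $\Delta\le T^{-6+o(1)}$ by (8). Between operations, therefore,

$$\big\|P_n-\nu/|\nu|\big\|\le2\Delta/|\nu|\le T^{-5}.\tag{10}$$

ESTIMATION: Put $x=s_+^{-3}$. During the seeding $Z\le2T^2$, so each step rewards an action with $D\le x$ with conditional probability at least $T^{-2-o(1)}$. Except with probability $e^{-T}$, some such action is rewarded. It then has mass at least $T^{-12}/2$ throughout the first inspection. In a trial, a rewarded $X$ has mass at least $1/3$ throughout its inspection.

In both cases, comparison with a binomial variable shows that the action receives an estimate, except with probability $O(T^{-2})$. Apply Hoeffding's inequality to the successive responses of each of the at most $T^{14}$ distinct actions of an inspection. All its estimates are correct to within $x$, except with probability $2T^{14}e^{-2Tx^2}$.

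Any of these failures is an accident of the second kind. Accidents of the first two kinds have total probability at most $1/T$. In their absence,

$$|\hat D-D(X)|\le3s_+^{-3}.\tag{11}$$

THE STATE BEFORE A TRIAL: An accident of the third kind is a large step at scale $s$ that selects an action with $D\le s^{-2}$. We claim that, if no accident precedes a trial at scale $t$, then at its start the atoms of $\nu$ have total mass at most $z(t)$ and lie in $\{D\ge2/t\}$. We use induction on the trials.

By regularity and (8), the atoms inherited from earlier stages lie in that set and contribute at most $T^2e^{-\sqrt t}\le z(t)/2$.

An earlier trial, at scale $s$, started with $|\nu|\le2z(s)$. It added mass at most $6y^{-2}z(s)$, at actions with $D\ge y/(2s)$. The bound on $D$ follows from (11) when $\hat D>b\,u(s)$, and from the absence of accidents of the third kind otherwise. Put $\xi=t/s$, so that $\xi\ge R/y^2$. These actions have $D\ge\xi y/(2t)\ge2/t$. At scale $t$ the added mass has fallen to at most

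$$6y^{-2}z(s)e^{-(\xi-1)y/2}\le C\xi^{d+1}e^{-\sqrt\xi/4}z(t)\le z(t)/\xi,$$

where $R$ is chosen so that the last inequality holds for all $\xi\ge R$. The sum of $1/\xi$ over the earlier trials is at most $\sum_{k\ge1}R^{-k}\le1/2$. This proves the claim.

Now apply (10) to piecewise linear functions that fall from $1$ to $0$ on $[x/2,x]$ or on $[x,2x]$. With the claim and (ii), this shows that at the start of a trial at scale $s$ with no previous accident,

$$C^{-1}(sx)^d\le P_n(D\le x)\le C(sx)^d\qquad(s^{-2}\le x\le s^{-1}).\tag{12}$$

Before the second large step, the measure is within $2T^{-8}$ of $(P_n+\delta(X))/2$ in total variation norm. So such a trial has an accident of the third kind with probability at most $Cs^{-d}$. The scales grow geometrically, and the probability of any accident in the stage is at most $1/T+Cs_-^{-d}\le1/L$.

PROBABILITY OF WINNING: Condition on the past of a trial at scale $s$ with no previous accident. Let $F$ be the event that the trial is not won and has no accident. Put $\zeta=b\,s\,u(s)$, so that $\zeta^d=b^d\rho(s)$.

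By (12), with probability at least $C^{-1}\zeta^d$ the action $X$ is rewarded and has $D(X)\le b\,u(s)/2$. Then either an accident occurs, or the second large step is made and wins with probability at least $r^*/6$. Hence

$$\Pr(F)\le1-C^{-1}b^d\rho(s).$$

If $F$ holds and $y\le w<1$, then $D(X)\le2\max(w,\zeta)/s$ by (11). By (12), this has probability at most $C\max(w,\zeta)^d$. We integrate against $dw/w$ over $[1/s,1]$. By (5) we may assume $\zeta^d\log s\le1$, and we obtain

$$E\big(1_F\log(s'/s)\big)\le C+C\zeta^d\log s\le C.$$

Put $\ell=7\log\sigma(L)$. Since $s'\le s^4$, the definition of $\sigma$ and (5) give

$$0\le\ell\,(\sigma(s')-\sigma(s))\le7\rho(s)\log(s'/s)\le1.$$

Using $e^h\le1+2h$ on $[0,1]$, we conclude that

$$E\big(1_F\,e^{\ell(\sigma(s')-\sigma(s))}\big)\le1-C^{-1}b^d\rho(s)+C\rho(s)\le1,$$

where $b$ is chosen to make the last inequality true.

Thus $e^{\ell\sigma(s)}$, followed along the successive scales and set to zero at a win or an accident, is a supermartingale. We stop it at the first proposed scale above $s_+$. The probability that the stage ends with neither a win nor an accident is then at most

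$$e^{-\ell(\sigma(s_+)-\sigma(s_-))}\le e^{-0.29\,\ell}\le\sigma(L)^{-2}.$$

After a win without accidents, $G\le D(X)+s^{-2}\le2b\,u(s)$ by (11). This is the first inequality of (9).

THE PENALTY DURING THE STAGE: In parts 1 and 2 of the rule, the increments of $G$ are bounded by the odds, whose squares add up to at most $T^{-19}$. By (2) and Doob's inequality for the martingale part, $G$ rises there by more than $u(L)$ with probability at most $T^{-19}u(L)^{-2}\le1/L$.

At the end of part 2, if there has been no accident, (10) and the inequality $De^{-sD}\le(2/s)e^{-sD/2}$ give

$$G\le\frac{2z(s_-/2)/s_-+T^2e^{-\sqrt{s_-}}}{z(s_-)}+2T^{-5}\le\frac C{s_-}.$$

By the maximal inequality and (8), $G$ later exceeds $u(L)$ with probability at most $C/(s_-u(L))\le1/L$.

Altogether, (9) fails with probability at most $\sigma(L)^{-2}+3/L\le2\sigma(L)^{-2}$. ■
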